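# Low-Rank Frank-Wolfe over Arbitrary Convex Subsets of the Trace-Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a smooth, strongly convex function over an *arbitrary* convex subset of the unit trace-norm ball, given only a linear minimization oracle for the subset. Suppose the optimum has trace norm one, rank at most $k$, and no non-zero singular value below $\sigma$. We show that $O\big((\kappa/\sigma+k^2\log 2k)\log(1/\varepsilon)\big)$ oracle calls suffice, where $\kappa$ is the condition number. The bound depends on neither the dimension nor the geometry of the subset, and needs no strict complementarity. For $k\ge2$ we prove a lower bound against all randomized algorithms that matches up to the factor $\log 2k$ in the second term. In particular, the dependence on $\sigma$, which is absent for the whole ball, is unavoidable. Without a bound on $\sigma$, the optimal complexity is $\Theta(1/\sqrt\varepsilon)$ already for rank two.

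## 1 Introduction

Let $\mathcal B=\{X\in\mathbb R^{m\times n}:\|X\|_*\le1\}$ be the unit trace-norm ball. We study the problem

$$\min\{f(X):X\in\mathcal K\},\qquad \mathcal K\subseteq\mathcal B\ \text{ compact and convex},\tag{1.1}$$

where $f$ is $\beta$-smooth and $\alpha$-strongly convex, with condition number $\kappa=\beta/\alpha$. The set is accessed through a *linear minimization oracle*, $\mathsf{LMO}(A)\in\operatorname{argmin}_{V\in\mathcal K}\langle A,V\rangle$.

The Frank-Wolfe (FW) method reaches error $\varepsilon$ with $O(\beta/\varepsilon)$ calls, which is optimal for general sets in high dimension [12, 14]. The ellipsoid method has logarithmic dependence on $1/\varepsilon$, but pays a polynomial in $mn$ [11]. Faster FW rates are known for polytopes [13] and strongly convex sets [8], with constants that depend on their geometry.

When $\mathcal K=\mathcal B$, a low-rank optimum helps greatly. The `blockFW` algorithm of Allen-Zhu, Hazan, Hu and Li [1] needs only $O(k\kappa\log(1/\varepsilon))$ top singular-vector computations, that is, oracle calls, if the optimum $X^*$ has rank $k$. Linear rates were later obtained for the spectrahedron $\{X\succeq0:\operatorname{Tr}X=1\}$ under quadratic growth, first with strict complementarity [5, 19] and, by Garber [6], without it. All these methods take matrices apart along singular vectors and reweight or rotate the pieces. On a proper subset, such steps need not be feasible.

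> **Our Question.** Is a low-rank optimum enough for dimension-free linear convergence over *every* convex subset of the trace-norm ball?

There are two reasons to ask.

- For any closed set $S$ of unit vectors, $\operatorname{conv}\{zz^\top:z\in S\}$ is such a subset. Nonnegative, sparse, product and sign vectors give, respectively, completely positive matrices, the sparse PCA hull, separable states and the cut polytope. Here the oracle optimizes a quadratic form over $S$, so each call is expensive.
- Every trace-norm problem with convex side constraints has the form (1.1).

### 1.1 Our Results

For $0\le\sigma\le1/k$, call (1.1) a *$(k,\sigma)$-instance* if

$$\|X^*\|_*=1,\qquad \operatorname{rank}(X^*)\le k,\qquad \sigma_{\min}(X^*)\ge\sigma ,$$

where $\sigma_{\min}$ is the smallest non-zero singular value. The first condition is automatic for subsets of the spectrahedron, and the last is vacuous when $\sigma=0$. Define

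$$T_0=\frac{\kappa}{\max\{\sigma,\sqrt{\varepsilon/(\alpha k)}\}}\cdot\log\Big(2+\frac{\alpha k\sigma^2}{\varepsilon}\Big).$$

**Theorem 1.1.** *Let $\varepsilon\le\alpha/4$. On every $(k,\sigma)$-instance, the deterministic algorithm* `cutFW` *finds $X\in\mathcal K$ with $f(X)-f(X^*)\le\varepsilon$ using*
$$O\big(T_0+k^2\log(2k)\log(\alpha/\varepsilon)\big)\quad\text{oracle calls.}$$

**Theorem 1.2.** *Let $k\ge2$, $0\le\sigma\le\frac1{2k}$ and $\varepsilon\le c\alpha/k^7$, where $c>0$ is an absolute constant. A randomized algorithm that finds such an $X$ with probability $2/3$ on every $(k,\sigma)$-instance needs, in the worst case,*
$$\Omega\big(T_0+k^2\log(\alpha/\varepsilon)\big)\quad\text{oracle calls.}$$
*This holds even if $f$ is a known quadratic and $\mathcal K$ lies in a spectrahedron of dimension $\operatorname{poly}(k,T_0)$.*

**Linear Convergence.** For $\sigma>0$ and small $\varepsilon$ we have $T_0=\Theta(\frac\kappa\sigma\log\frac\alpha\varepsilon)$, so the answer to our question is yes. If $\sigma=\Theta(1/k)$, then $T_0$ is the bound of `blockFW`. If $k=1$, we can take $\sigma=1$, and $O(\kappa\log(\alpha/\varepsilon))$ calls suffice for every $\mathcal K$.

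**Rank Alone.** For $\sigma=0$ we have
$$T_0=\Theta\Big(\sqrt{k\kappa\cdot\beta/\varepsilon}\Big),$$
the geometric mean of the `blockFW` factor $k\kappa$ and the FW bound $\beta/\varepsilon$. So for every fixed $k\ge2$ the worst-case complexity is of order $\varepsilon^{-1/2}$, even for Euclidean projection.

| algorithm | feasible set | # oracle calls |
|---|---|---|
| Frank-Wolfe [12] | any $\mathcal K$ | $\beta/\varepsilon$ |
| ellipsoid [11] | any $\mathcal K$ | $\operatorname{poly}(mn,\log\frac1\varepsilon)$ |
| `blockFW` [1] | whole ball | $k\kappa\log\frac1\varepsilon$ |
| Garber [6] | whole spectrahedron | $\frac{k(\beta+G)}{\alpha\sigma}\log\frac1\varepsilon$ |
| `cutFW` | any $\mathcal K$ | $(\frac\kappa\sigma+k^2\log 2k)\log\frac1\varepsilon$ |
| lower bound | worst $\mathcal K$ | $(\frac\kappa\sigma+k^2)\log\frac1\varepsilon$ |
| `cutFW` and lower bound, $\sigma=0$ | worst $\mathcal K$ | $\sqrt{k\kappa\beta/\varepsilon}$ |

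Table 1: Complexity on $(k,\sigma)$-instances as $\varepsilon\to0$. Here $G$ bounds the spread of the eigenvalues of the gradient.

REMARK. These are results on oracle complexity. The algorithm knows $f,\alpha,\beta,k,\sigma$. Between calls it solves convex problems that do not involve $\mathcal K$ and computes centroids of log-concave measures. We treat those steps as exact and do not analyze their running time.

REMARK. The condition $\|X^*\|_*=1$ cannot be dropped. Matrices with a single row have rank at most one, and their trace norm is the Euclidean norm. Without the condition, the general $\Omega(\beta/\varepsilon)$ bound would therefore apply with $k=1$.

**Techniques and Earlier Ideas.** We use the dual view of FW [2] and the center-of-gravity method (see [3]). Centroids are taken under a log-concave prior, an idea also used in learning theory [9]. Our contribution is a linear penalty that makes the cuts nearly low-dimensional, together with a potential argument in which the costs $\kappa/\sigma$ and $k^2$ add.

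Chain constructions for linear-oracle lower bounds appear in [10]; see [18] for randomized methods over strongly convex sets. Closest to our lower bound is Garber [7], whose vertices agree with prefixes of a hidden optimum. He obtains $\Omega(\kappa)$ deterministic and $\Omega(\kappa/\log\kappa)$ randomized bounds for a different oracle. Our chain has the same prefix structure, but consists of rank-one matrices and yields the factors $1/\sigma$ and $\log(1/\varepsilon)$. The $k^2$ term adapts the classical argument of [17, 4].

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\operatorname{dist}$ for the corresponding distance, and $f^*=f(X^*)$. Smoothness and strong convexity are assumed on all of $\mathbb R^{m\times n}$.

A *partial isometry* of rank $r\ge0$ is a matrix $W=\sum_{i\le r}u_iv_i^\top$ with orthonormal $u_i$ and orthonormal $v_i$. Its *core space* and *penalty* are
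$$L(W)=\operatorname{span}\{u_iv_j^\top:i,j\le r\},\qquad p_W(V)=1-\langle W,V\rangle .$$
Thus $\dim L(W)=r^2$, and $p_W\ge0$ on $\mathcal B$. Let $W^*$ be obtained from $X^*$ by replacing each non-zero singular value by $1$.

**Fact 2.1.** *For $X\in\mathcal K$, both $\frac\alpha2\|X-X^*\|^2$ and $\frac1{2\beta}\|\nabla f(X)-\nabla f(X^*)\|^2$ are at most $f(X)-f^*$.*

*Proof.* Both are standard lower bounds on $f(X)-f^*-\langle\nabla f(X^*),X-X^*\rangle$, and the inner product is nonnegative by optimality. □

We use three facts about measures.

**Fact 2.2** (Grünbaum's inequality; see [16]). *Under a log-concave probability density, every closed halfspace containing the centroid has mass at least $1/e$.*

**Fact 2.3.** *If $\zeta\sim N(h,v^2I)$ in a Euclidean space, then for finitely many vectors $b_t$ and numbers $c_t>0$,*
$$\Pr\big[\,|\langle\zeta,b_t\rangle|\le c_t\ \ \forall t\,\big]\ \ge\ e^{-\|h\|^2/(2v^2)}\prod_t\Big(1-e^{-c_t^2/(2v^2\|b_t\|^2)}\Big).$$

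*Proof.* For $h=0$, Šidák's inequality [20] bounds the probability below by the product of the individual probabilities. We then apply the Gaussian tail bound. For general $h$, the set is symmetric, and the density ratio averaged over $\pm z$ is $e^{-\|h\|^2/(2v^2)}\cosh(\langle h,z\rangle/v^2)\ge e^{-\|h\|^2/(2v^2)}$. □

**Fact 2.4** (concentration on the sphere; see [15]). *If $u$ is uniform on the unit sphere of $\mathbb R^N$ and $F$ is a closed subset of that sphere, then $\Pr[u\in F]\cdot\Pr[\operatorname{dist}(u,F)>\tau]\le C_1e^{-c_1N\tau^2}$, for absolute constants $C_1,c_1>0$.*

## 3 A Frank-Wolfe Variant for Arbitrary Subsets

We cannot truncate the oracle's answers, since that would leave $\mathcal K$. We can, however, add a multiple of the affine function $p_W$ to a query. This pushes the answers toward a space of dimension at most $k^2$, at only a second-order cost at $X^*$.

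### 3.1 A Linear Penalty in Place of Truncation

**Lemma 3.1.** *For partial isometries $W,W'$ and every $V\in\mathcal B$,*
$$\operatorname{dist}(V,L(W'))\le\sqrt{8p_W(V)}+2\|W-W'\| .$$

For a matrix $X$ with SVD $\sum_i\sigma_i(X)u_iv_i^\top$, let $W(X)$ be the sum of $u_iv_i^\top$ over those $i\le k$ with $\sigma_i(X)>\sigma/2$. The next lemma is a variant of the curvature lemma of Vu and Lei [21].

**Lemma 3.2.** *Suppose $\|X-X^*\|\le\delta$ with $\delta>0$. Let $W=W(X)$ and $\lambda=\max\{\sigma,\delta/\sqrt k\}$. Then*
$$\|W-W^*\|\le2\delta/\lambda\qquad\text{and}\qquad p_W(X^*)\le4\delta^2/\lambda .$$

Both lemmas are proved in Appendix A.

They already explain the factor $\kappa/\sigma$. Let $X\in\mathcal K$ have error $h$, put $\delta=\|X-X^*\|$ and $W=W(X)$, and let $P$ project onto $L(W)$. The function $\varphi(V)=\|P(V-X)\|^2+16p_W(V)$ satisfies $\|V-X\|^2\le\varphi(V)+O(\delta^2/\sigma)$ on $\mathcal B$, and $\varphi(X^*)=O(\delta^2/\sigma)$. So if $V$ minimizes $\langle\nabla f(X),V\rangle+\frac{\beta\eta}2\varphi(V)$ over $\mathcal K$, then $X+\eta(V-X)$ has error at most $(1-\eta+O(\kappa\eta^2/\sigma))h$. This is the recursion of [1] with $\kappa/\sigma$ in place of $\kappa$.

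Each such step, however, is a problem that is nonlinear in $k^2$ coordinates. Solving it afresh would multiply the two costs and add a logarithm. We avoid this by keeping one set of cutting planes for the whole run.

### 3.2 Our Algorithm and Its Correctness

The algorithm runs in phases $j=0,\dots,J$, with parameters
$$\delta_j=2^{-j},\quad \gamma_j=\frac{\alpha\delta_j^2}2,\quad \lambda_j=\max\Big\{\sigma,\frac{\delta_j}{\sqrt k}\Big\},\quad \rho_j=\frac{\alpha\lambda_j}{64},\quad s_j=\frac{\alpha\delta_j\sqrt{\lambda_j}}{1000}.$$
Here $J$ is the least index with $\gamma_{J+1}\le\varepsilon$. Note that $\lambda_j/2\le\lambda_{j+1}\le\lambda_j\le1$.

---
**Algorithm 1** `cutFW`

1. Let $X_0$ be the result of $\lceil16\kappa\rceil$ FW iterations. Set $C\leftarrow\mathbb R^{m\times n}$ and $t\leftarrow0$.
2. For $j=0,\dots,J$, set $W_j=W(X_j)$, $p_j=p_{W_j}$ and $\mu_j=N(\nabla f(X_j),s_j^2I)$, and repeat:
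   - (a) Increase $t$ by one. Let $Z_t$ be the centroid of $\mu_j$ restricted to $C$, and let $Y_t$ solve $\nabla f(Y_t)=Z_t$.
   - (b) $V_t\leftarrow\mathsf{LMO}(Z_t-\rho_jW_j)$ and $A_t\leftarrow V_t-Y_t$.
   - (c) $\ell_t\leftarrow f(Y_t)+\langle Z_t,A_t\rangle+\rho_jp_j(V_t)-\gamma_j/8$.
   - (d) Let $\hat X_t$ minimize $f$ over $\operatorname{conv}\{X_0,V_1,\dots,V_t\}$.
   - (e) If $f(\hat X_t)>\max_{u\le t}\ell_u+\gamma_j/4$, add to $C$ the *cut* $\langle Z-Z_t,A_t\rangle\ge0$.
   - (f) Otherwise, set $X_{j+1}\leftarrow\hat X_t$, *relax* each cut made in phase $j$ by changing its right-hand side to $-\gamma_j/4$, and end the phase.
3. Return $X_{J+1}$.

---

**Lemma 3.3.** *Throughout the run, $f(X_j)-f^*\le\gamma_j$ and $\ell_t\le f^*$.*

*Proof.* Since $\mathcal K$ has diameter at most $2$, FW has error at most $8\beta/(u+2)$ after $u$ iterations [12]. This gives the claim for $X_0$.

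Assume the claim for $X_j$. Then $\|X_j-X^*\|\le\delta_j$, so Lemma 3.2 gives $\rho_jp_j(X^*)\le\gamma_j/8$. For a call $t$ in phase $j$, the choice of $V_t$ and convexity imply
$$\ell_t\le f(Y_t)+\langle\nabla f(Y_t),X^*-Y_t\rangle+\rho_jp_j(X^*)-\gamma_j/8\le f^* .$$
When the phase ends, we therefore have $f(X_{j+1})\le f^*+\gamma_j/4=f^*+\gamma_{j+1}$. □

## 4 Oracle Complexity Analysis

It remains to count the cuts. Each cut removes a constant fraction of the Gaussian mass of $C$, and we show that this mass cannot become too small.

Fix a moment in phase $j$, before the cuts of that phase are relaxed. Let $X^\circ$ be the point $\hat X_t$ of the latest cut of phase $j$, or $X_j$ if there is no such cut. Put $Z^\circ=\nabla f(X^\circ)$. Then $f(X^\circ)\le f(X_j)$, so $\|X^\circ-X^*\|\le\delta_j$.

For each existing cut $t$, let $i(t)\le j$ be its phase, let $y_t=\|Y_t-X^\circ\|$, and let $\omega_t$ be its current slack at $Z^\circ$. Thus
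$$C=\{Z:\langle Z-Z^\circ,A_t\rangle\ge-\omega_t\ \text{ for all cuts }t\}.$$

### 4.1 Step 1: The Cuts Are Nearly Low-Dimensional

**Lemma 4.1.** *Every cut $t$, with $i=i(t)$, satisfies $\omega_t\ge\frac{\gamma_i}8+\rho_ip_i(V_t)+\frac\alpha2y_t^2$.*

*Proof.* The point $X^\circ$ minimizes $f$ over a convex set containing $V_t$, so $\langle Z^\circ,V_t-X^\circ\rangle\ge0$. Strong convexity gives $\langle Z^\circ,X^\circ-Y_t\rangle\ge f(X^\circ)-f(Y_t)+\frac\alpha2y_t^2$. Adding these and using the definition of $\ell_t$,
$$\langle Z^\circ-Z_t,A_t\rangle\ge f(X^\circ)-\ell_t-\tfrac{\gamma_i}8+\rho_ip_i(V_t)+\tfrac\alpha2y_t^2 .$$
If $i=j$, then $f(X^\circ)-\ell_t>\gamma_j/4$ by line (e). If $i<j$, then $f(X^\circ)\ge f^*\ge\ell_t$, and the relaxation has added $\gamma_i/4$ to the slack. □

In particular, each new cut has $A_t\ne0$, and $C$ always has non-empty interior. So line (a) is well defined.

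An answer far from the core space has a large penalty, and by Lemma 4.1 its cut has a large slack. The next lemma, proved in Appendix B, quantifies this.

**Lemma 4.2.** *There is a subspace $M$ of dimension at most $D_j:=k^2(2+\log_2(1/\lambda_j))$ such that every cut satisfies*
$$s_j\operatorname{dist}(A_t,M)\le2^{-(j-i(t))/2}\cdot\omega_t/6 .$$

### 4.2 Step 2: Changing the Gaussian

Between phases, the algorithm enlarges $C$, and it moves and shrinks the Gaussian. We show that this increases the mass by a dimension-free factor. Define
$$C^+=Z^\circ+3(C-Z^\circ),\qquad e_a=-\log\big(1-\exp(-4.5\cdot2^a)\big).$$
Then $C\subseteq C^+$ and $\sum_{a\ge0}e_a\le0.02$.

**Lemma 4.3.** *Let $\mu'=N(G',s'^2I)$, where $0<s'\le s_j$ and $\|G'-Z^\circ\|\le2\sqrt{\alpha\beta}\,\delta_j$. Then*
$$\log\mu'(C^+)\le\log\mu_j(C)+D_j\log\frac{6s_j}{s'}+O\Big(\frac\kappa{\lambda_j}\Big)+\sum_{\text{cuts }t}e_{j-i(t)} .$$

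The proof is in Appendix B.

### 4.3 Step 3: Counting the Calls

*Proof of Theorem 1.1.* We follow the potential $\Phi=\log\mu_j(C)$, where $j$ is the current phase. Initially $\Phi=0$.

**Cuts.** By Fact 2.2, each cut decreases $\Phi$ by at least $\log\frac e{e-1}>0.45$.

**Phase changes.** The relaxation adds $\gamma_j/4\le2\omega_t$ to the slack of each cut of phase $j$, so the relaxed polyhedron lies in $C^+$. Fact 2.1 gives $\|\nabla f(X_{j+1})-Z^\circ\|\le2\sqrt{\alpha\beta}\,\delta_j$, and we have $s_j/s_{j+1}\le2\sqrt2$. By Lemma 4.3 with $\mu'=\mu_{j+1}$, the potential increases by at most
$$O(D_j+\kappa/\lambda_j)+\sum_te_{j-i(t)} .$$

**A lower bound on $\Phi$.** Consider a moment in phase $j$ at which $N$ cuts have been made in total. Lemma 4.1 gives
$$\|A_t\|\le2+y_t\le3+y_t^2\le48\,\omega_t/(\alpha\delta_j^2),$$
and hence $\delta_js_j\|A_t\|\le\omega_t/3$. For $\mu'=N(Z^\circ,\delta_j^2s_j^2I)$, Fact 2.3 yields $\log\mu'(C^+)\ge\log\mu'(C)\ge-0.02N$. By Lemma 4.3,
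$$\Phi\ge-0.02N-D_j\log(6/\delta_j)-O(\kappa/\lambda_j)-\sum_te_{j-i(t)} .$$

**Summing up.** Across all these estimates, each cut contributes each $e_a$ at most once. Therefore
$$(0.45-0.04)N\le O\Big((j+1)D_j+\sum_{i\le j}\big(D_i+\kappa/\lambda_i\big)\Big).$$
In particular, every phase ends.

Since $1/\lambda_i=\min\{1/\sigma,2^i\sqrt k\}$, the sequence $D_i$ is nonnegative and concave in $i$. Hence $(j+1)D_j\le2\sum_{i\le j}D_i$. Applying $\log x\le x$ to $x=1/(k^2\lambda_i)$ gives $D_i=O(k^2\log 2k+1/\lambda_i)$.

Apart from the calls that produce cuts, there are $O(\kappa)$ initial calls and one call per phase. The total is thus
$$O\Big((J+1)k^2\log2k+\kappa\sum_{i\le J}\min\{1/\sigma,2^i\sqrt k\}\Big),\qquad\text{where }2^J\le\sqrt{\alpha/\varepsilon}.$$
If $\sigma\le\sqrt{\varepsilon/(\alpha k)}$, the sum is $O(\sqrt{\alpha k/\varepsilon})$. Otherwise, the terms with $2^i\sqrt k\le1/\sigma$ add up to at most $2/\sigma$, and there are $O(\log(2+\alpha k\sigma^2/\varepsilon))$ other terms, each equal to $1/\sigma$. In both cases, $\kappa$ times the sum is $O(T_0)$. Lemma 3.3 gives the accuracy. □

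## 5 Lower Bounds

In this section, an algorithm *succeeds* if it outputs $X\in\mathcal K$ with $f(X)-f^*\le\varepsilon$. We draw the instance at random, so we may fix the algorithm's random bits.

### 5.1 The Price of Small Singular Values

**Proposition 5.1.** *Let $k\ge2$, $0<\sigma\le\frac1{2k}$, $\kappa/\sigma\ge144$ and $\varepsilon\le\alpha k\sigma^2/16$. There is $T=\Theta\big(\frac\kappa\sigma\log\frac{\alpha k\sigma^2}{4\varepsilon}\big)$ and a distribution over $(k,\sigma)$-instances on which every algorithm making at most $T$ calls succeeds with probability at most $0.51$. Each $\mathcal K$ is a convex hull of matrices $zz^\top$ with unit vectors $z\in\mathbb R^n$, where $n=O(T^3(k+\log T))$.*

**The Objective.** We use
$$f(X)=\frac\alpha2\|X\|^2+\frac{\beta-\alpha}2\sum_{i>1}\big(X_{1i}^2+X_{i1}^2\big).$$

**The Optimum.** Set $r=k-1$, $\nu=8\sigma/\kappa\le\frac1{18}$, $q=1-9\nu\ge\frac12$ and $b^2=r\sigma/(1-\nu)\le\frac9{17}$. Let $T$ be the largest integer with $q^T>4\varepsilon/(\alpha k\sigma^2)$. Then $T\ge1$, $q^T\le\frac12$, and $T$ has the order claimed.

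Draw a uniformly random orthonormal family $\{w_{t,p}:1\le t\le T+1,\ 0\le p\le r\}$ orthogonal to the first basis vector $\mathbf e_1$. We call $w_{t,0},\dots,w_{t,r}$ *block $t$*. Let $g_t=\sqrt{q^{t-1}-q^t}$ for $t\le T$, and $g_{T+1}=\sqrt{q^T}$. The vectors $y_p=\sum_tg_tw_{t,p}$ are orthonormal. For $\chi\in\{\pm1\}^r$, define
$$x=\sqrt{1-b^2}\,\mathbf e_1+\sqrt\nu\,b\,y_0,\qquad z_\chi=x+\sqrt\sigma\sum_{p=1}^r\chi_py_p,\qquad X^*=xx^\top+\sigma\sum_{p=1}^ry_py_p^\top .$$
Since $\|x\|^2=1-r\sigma$, each $z_\chi$ is a unit vector. The matrix $X^*$ is the average of the $z_\chi z_\chi^\top$. It has trace one, rank $k$ and $\sigma_{\min}(X^*)=\sigma$.

**The Feasible Set.** Let $E_t$ be the span of $\mathbf e_1$ and blocks $1,\dots,t$, and let $P_t$ project onto $E_t$. Put
$$b_t=\|(I-P_{t-1})z_\chi\|=b\,q^{(t-1)/2},\qquad\tau_t=\sqrt\nu\,(T+1-t)/T .$$
For $t\le T$, define the set of unit vectors
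$$S_t=\big\{P_{t-1}z_\chi+b_tw\ :\ \chi\in\{\pm1\}^r,\ w\perp E_{t-1},\ \|w\|=1,\ \|w-w_{t,0}\|\le\tau_t\big\}.$$
Let $S_{T+1}$ be the set of all $z_\chi$, and let $\mathcal K=\operatorname{conv}\{zz^\top:z\in S_1\cup\dots\cup S_{T+1}\}$. Note that $S_t$ is determined by the first $t$ blocks.

On a query, the oracle finds the first set $S_t$ that contains a minimizer. It returns one by a fixed measurable rule that depends only on the query and $S_t$.

**Lemma 5.2.** *$X^*$ minimizes $f$ over $\mathcal K$.*

In the *ideal run* of an algorithm, the $t$-th query is answered in the same way but using only $S_1,\dots,S_t$. The decreasing radii $\tau_t$ allow each set to shield all later ones from any query.

**Lemma 5.3.** *For a suitable $n=O(T^3(k+\log T))$, the real and ideal runs agree on the first $T$ calls with probability at least $0.99$.*

Both lemmas are proved in Appendix C.

*Proof of Proposition 5.1.* The output $X$ of the ideal run depends only on the first $T$ blocks. Negating block $T+1$ therefore preserves both $X$ and the distribution of the instance. It moves $X^*$ by squared distance $8r\sigma^2q^T(1-q^T)\ge4r\sigma^2q^T$.

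By the triangle inequality, $\|X-X^*\|^2\ge r\sigma^2q^T$ with probability at least $1/2$. In that event, either $X\notin\mathcal K$, or Fact 2.1 and $r\ge k/2$ give
$$f(X)-f^*\ge\alpha k\sigma^2q^T/4>\varepsilon .$$
Lemma 5.3 transfers the bound to the real run. □

### 5.2 The Price of the Core Space

**Proposition 5.4.** *Let $k\ge2$ and $\varepsilon\le c\alpha/k^7$. Succeeding with probability $2/3$ on all $(k,\frac1{2k})$-instances requires $\Omega(k^2\log(\alpha/\varepsilon))$ calls. This holds already for $f=\frac\alpha2\|X\|^2$ and subsets of the $k\times k$ spectrahedron.*

The proof is in Appendix C.

*Proof of Theorem 1.2.* Proposition 5.4 gives the second term. For the first, let $\sigma'=\max\{\sigma,4\sqrt{\varepsilon/(\alpha k)}\}$. Then $\sigma'\le\frac1{2k}$ and $\varepsilon\le\alpha k\sigma'^2/16$, and every $(k,\sigma')$-instance is a $(k,\sigma)$-instance. If $\kappa/\sigma'\ge144$, Proposition 5.1 applied with $\sigma'$ gives $\Omega(T_0)$. Otherwise $T_0=O(\log(\alpha/\varepsilon))$, which the second term dominates. □

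## 6 Conclusion

A low-rank optimum of trace norm one gives dimension-free linear convergence over every convex subset of the trace-norm ball. The factor $k\kappa$ of `blockFW` becomes $\kappa/\sigma+k^2$, up to $\log 2k$ on the second term, and both terms are necessary. It remains open whether that logarithm can be removed, and whether the same number of calls is achievable with iterations as cheap as those of Frank-Wolfe.

# Appendix

## A Missing Proofs for Section 3

*Proof of Lemma 3.1.* We prove the stronger bound
$$\operatorname{dist}(V,L(W'))^2\le8p_W(V)+4\|W-W'\|^2 .$$
The left side is convex in $V$ and the right side is affine. So it suffices to consider an extreme point $V=uv^\top$ of $\mathcal B$, with unit vectors $u,v$.

We have $\|u-Wv\|^2\le2-2u^\top Wv=2p_W(V)$. Hence $u$ is within distance $\theta=\sqrt{2p_W(V)}+\|W-W'\|$ of $W'v$, which lies in the column space of $W'$. Likewise, $v$ is within $\theta$ of the row space. If $P$ and $P'$ project onto these two spaces, then
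$$\operatorname{dist}(V,L(W'))^2=1-\|Pu\|^2\|P'v\|^2\le(1-\|Pu\|^2)+(1-\|P'v\|^2)\le2\theta^2 .$$
Finally, $2\theta^2\le8p_W(V)+4\|W-W'\|^2$. □

*Proof of Lemma 3.2.* Let $r,r^*$ be the ranks of $W,W^*$, and let $\Delta=\|W-W^*\|$. Then $\Delta^2=r+r^*-2\langle W,W^*\rangle$.

By von Neumann's trace inequality, $W$ maximizes $\langle X,W'\rangle-\frac\sigma2\operatorname{rank}(W')$ over partial isometries $W'$ of rank at most $k$. So $\langle X,W^*-W\rangle\le\frac\sigma2(r^*-r)$. Since $\langle X^*,W^*\rangle=\|X^*\|_*=1$,
$$p_W(X^*)=\langle X^*,W^*-W\rangle\le\delta\Delta+\tfrac\sigma2(r^*-r).\tag{A.1}$$
On the other hand, if $u_i,v_i$ are the singular vectors of $X^*$, then
$$p_W(X^*)=\sum_{i\le r^*}\sigma_i(X^*)(1-u_i^\top Wv_i)\ge\sigma\big(r^*-\langle W,W^*\rangle\big)=\tfrac\sigma2(\Delta^2+r^*-r).$$
Comparing the two bounds gives $\sigma\Delta^2\le2\delta\Delta$. Together with $\Delta\le2\sqrt k$, this proves $\Delta\le2\delta/\lambda$.

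Next, $\langle W,W^*\rangle\le r$ implies $r^*-r\le\Delta^2$. So (A.1) gives $p_W(X^*)\le\delta\Delta+\frac\sigma2\Delta^2\le2\delta\Delta\le4\delta^2/\lambda$. □

## B Missing Proofs for Section 4

*Proof of Lemma 4.2.* Call phase $i\le j$ *recent* if $j-i\le\log_2(1/\lambda_j)$. Let $M$ be the sum of $L(W^*)$ and the spaces $L(W_i)$ of all recent phases. Its dimension is at most $D_j$.

Fix a cut $t$, let $i=i(t)$, and put
$$R=\sqrt{8p_i(V_t)}+y_t+7\delta_i/\sqrt{\lambda_i}.$$
By Cauchy-Schwarz and Lemma 4.1,
$$R^2\le\Big(\frac8{\rho_i}+\frac2\alpha+\frac{784}{\alpha\lambda_i}\Big)\omega_t\le\frac{1298\,\omega_t}{\alpha\lambda_i}\le\frac{1298\cdot16\,\omega_t^2}{\alpha^2\delta_i^2\lambda_i}.$$
The last step uses $\omega_t\ge\alpha\delta_i^2/16$. Hence $s_iR\le0.145\,\omega_t\le\omega_t/6$. Since $s_j\le2^{-(j-i)}s_i$, it remains to show that $\operatorname{dist}(A_t,M)\le2^{(j-i)/2}R$.

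We have $A_t=V_t-Y_t$ and $\|Y_t-X^*\|\le y_t+\delta_i$. We apply Lemmas 3.1 and 3.2 in two cases.

- **Case 1: phase $i$ is recent.** Here $\operatorname{dist}(X^*,L(W_i))\le\sqrt{32}\,\delta_i/\sqrt{\lambda_i}$, so
$$\operatorname{dist}(A_t,L(W_i))\le\sqrt{8p_i(V_t)}+y_t+\delta_i+\sqrt{32}\,\delta_i/\sqrt{\lambda_i}\le R .$$
- **Case 2: phase $i$ is not recent.** Here $\lambda_i^{-1/2}\le\lambda_j^{-1/2}\le2^{(j-i)/2}$. Since $X^*\in L(W^*)$,
$$\operatorname{dist}(A_t,L(W^*))\le\sqrt{8p_i(V_t)}+4\delta_i/\lambda_i+y_t+\delta_i\le\lambda_i^{-1/2}R\le2^{(j-i)/2}R .\qquad\square$$

*Proof of Lemma 4.3.* We turn a sample of $\mu'$ that lies in $C^+$ into a point of $C$ whose law is comparable with $\mu_j$.

Let $P$ and $P^\perp$ project onto the subspace $M$ of Lemma 4.2 and its orthogonal complement. Set
$$G=\nabla f(X_j),\qquad u=s'/6,\qquad v^2=s_j^2-u^2\ge s_j^2/2,\qquad h=G-Z^\circ-\tfrac16(G'-Z^\circ).$$
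Fact 2.1 gives $\|G-Z^\circ\|\le2\sqrt{\alpha\beta}\,\delta_j$. So $\|h\|\le3\sqrt{\alpha\beta}\,\delta_j$ and $\|h\|^2/v^2=O(\kappa/\lambda_j)$.

Draw $\xi\sim\mu'$ and, independently, $\zeta\sim N(P^\perp h,v^2I)$ inside $M^\perp$. Let
$$Z=Z^\circ+\tfrac16(\xi-Z^\circ)+\zeta .$$
If $\xi\in C^+$, then $\frac16\langle\xi-Z^\circ,A_t\rangle\ge-\omega_t/2$ for every cut. If also $|\langle\zeta,P^\perp A_t\rangle|\le\omega_t/2$ for every cut, then $Z\in C$. By Lemma 4.2, $\omega_t/2\ge3\cdot2^{(j-i(t))/2}\,v\|P^\perp A_t\|$. Fact 2.3 therefore gives
$$\Pr[Z\in C]\ge\mu'(C^+)\exp\Big(-\frac{\|P^\perp h\|^2}{2v^2}-\sum_te_{j-i(t)}\Big).\tag{B.1}$$

The components of $Z-G$ in $M^\perp$ and $M$ are independent, with laws $N(0,s_j^2I)$ and $N(-Ph,u^2I)$. Writing $z=P(Z-G)$, the density of $Z$ with respect to $\mu_j$ is
$$\Big(\frac{s_j}u\Big)^{\dim M}\exp\Big(\frac{\|z\|^2}{2s_j^2}-\frac{\|z+Ph\|^2}{2u^2}\Big)\le\Big(\frac{6s_j}{s'}\Big)^{D_j}\exp\Big(\frac{\|Ph\|^2}{2v^2}\Big).$$
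The inequality is the Cauchy-Schwarz bound $\frac{\|z\|^2}{u^2+v^2}\le\frac{\|z+Ph\|^2}{u^2}+\frac{\|Ph\|^2}{v^2}$. So $\Pr[Z\in C]$ is at most $\mu_j(C)$ times the right-hand side. Combining this with (B.1) and taking logarithms proves the lemma. □

## C Missing Proofs for Section 5

*Proof of Lemma 5.2.* Every $z\in\bigcup_tS_t$ has first coordinate $x_1=\sqrt{1-b^2}\ge\frac12$. For such $z$,
$$\psi(z):=\langle\nabla f(X^*),zz^\top\rangle=\alpha z^\top X^*z+2(\beta-\alpha)x_1^2\big(\langle x,z\rangle-x_1^2\big).$$
We have $\langle x,z_\chi\rangle=\|x\|^2$ and $X^*z_\chi=\sigma z_\chi+(1-k\sigma)x$. So $\psi(z_\chi)$ does not depend on $\chi$, and it equals $\langle\nabla f(X^*),X^*\rangle$. It therefore suffices to prove $\psi(z)\ge\psi(z_\chi)$ for $z=P_{t-1}z_\chi+b_tw\in S_t$ with $t\le T$.

Let $\Delta=z-z_\chi=b_tw-(I-P_{t-1})z_\chi$. Since $z$ and $z_\chi$ are unit vectors, $2\langle z_\chi,\Delta\rangle=-\|\Delta\|^2\ge-4b_t^2$.

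The vector $x'=(I-P_{t-1})x$ has norm $\sqrt\nu\,b_t$, and $\langle x',w_{t,0}\rangle=\sqrt{\nu(1-q)}\,b_t=3\nu b_t$. Using $\|w-w_{t,0}\|\le\sqrt\nu$,
$$\langle x,\Delta\rangle=b_t\langle x',w\rangle-\|x'\|^2\ge(3\nu-\nu-\nu)b_t^2=\nu b_t^2 .$$
Since $X^*\succeq0$, it follows that
$$\begin{aligned}\psi(z)-\psi(z_\chi)&\ge2\alpha\sigma\langle z_\chi,\Delta\rangle+2\big(\alpha(1-k\sigma)+(\beta-\alpha)x_1^2\big)\langle x,\Delta\rangle\\&\ge\big(-4\alpha\sigma+\tfrac{\beta\nu}2\big)b_t^2=0 .\qquad\square\end{aligned}$$

*Proof of Lemma 5.3.* It suffices to show that, with probability at least $0.99$, for all $t<l\le T+1$ the minimum of the $t$-th ideal query over $S_t$ is at most its minimum over $S_l$.

Fix $t<l$ and $\chi$, and condition on blocks $1,\dots,t-1$. This fixes the $t$-th ideal query $A$. Let $\Sigma$ be the unit sphere of $E_{t-1}^\perp$, a space of dimension $N\ge n-kT$. On $\Sigma$, define the continuous functions
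$$Q(w)=(P_{t-1}z_\chi+b_tw)^\top A\,(P_{t-1}z_\chi+b_tw),\qquad \underline Q(u)=\min\{Q(w):w\in\Sigma,\ \|w-u\|\le\tau_l\}.$$
If $l\le T$, let $v=\big((P_{l-1}-P_{t-1})z_\chi+b_lw_{l,0}\big)/b_t$. If $l=T+1$, let $v=(I-P_{t-1})z_\chi/b_t$.

Since $b_l\le b_t$, every point of $S_l$ with sign vector $\chi$ has the form $P_{t-1}z_\chi+b_tw$ with $w\in\Sigma$ and $\|w-v\|\le\tau_l$. Its value is therefore at least $\underline Q(v)$. By rotation invariance, each of $v$ and $w_{t,0}$ is uniform on $\Sigma$.

Let $\pi=2^{-k}/(100T^2)$, and let $\theta$ be a $\pi$-quantile of $\underline Q$. That is, $\{\underline Q<\theta\}$ has measure at most $\pi$, and $F=\{\underline Q\le\theta\}$ has measure at least $\pi$. Choose $n$ so that $C_1e^{-c_1N\nu/T^2}\le\pi^2$ and $n>k(T+1)$. Since $1/\nu=O(T)$, some $n=O(T^3(k+\log T))$ suffices.

By Fact 2.4, with probability at least $1-2\pi$ we have both $\underline Q(v)\ge\theta$ and $\operatorname{dist}(w_{t,0},F)\le\sqrt\nu/T$. In that event there is $w\in\Sigma$ with
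$$Q(w)\le\theta\le\underline Q(v)\qquad\text{and}\qquad\|w-w_{t,0}\|\le\tau_l+\sqrt\nu/T\le\tau_t .$$
This $w$ gives a point of $S_t$ at least as good as every point of $S_l$ with sign vector $\chi$. A union bound over the at most $2^{k-1}T^2$ triples $(t,l,\chi)$ completes the proof. □

*Proof of Proposition 5.4.* Let $d=k(k+1)/2-2\ge k^2/4$. Identify $\mathbb R^{d+1}$ isometrically with the traceless symmetric $k\times k$ matrices, and map $y$ to $X=I/k+y/(4k)$. If $\|y\|\le2$, then $X$ has trace one and all its eigenvalues are at least $\frac1{2k}$. Minimizing $f$ amounts to minimizing $\|y\|$, so we work in these coordinates.

**The instance.** Let $J$ be the largest integer with $\varepsilon\le\alpha2^{-20J-22}k^{-6}$. For $c$ small enough, $J=\Omega(\log(\alpha/\varepsilon))$. Draw $\chi_1,\dots,\chi_J\in\{\pm1\}^d$ uniformly, and set $c_0=0$ and $c_j=c_{j-1}+2\cdot4^{-j}\chi_j$. Then $\|c_l-c_j\|_\infty\le\frac23 4^{-j}$ for $l\ge j$. The feasible set is the convex hull of the *atoms*
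$$8^{-j}\big(\theta\mathbf e_i,\ -\theta c_{j,i}-\tfrac34 4^{-j}\big),\qquad0\le j\le J,\quad1\le i\le d,\quad\theta=\pm1 ,$$
all of which have norm at most $2$. The maximum of a linear functional $(x,\lambda)$ over the atoms of level $j$ is
$$H_j(x,\lambda)=8^{-j}\big(\|x-\lambda c_j\|_\infty-\tfrac34\lambda4^{-j}\big).$$

**The oracle.** After negating the query, we must maximize $(x,\lambda)$. If $\lambda\le0$, level $0$ contains a maximizer, and the oracle returns one. Otherwise rescale so that $\lambda=1$. If $u=\|x-c_j\|_\infty\ge4^{-j}$, then for every $l>j$,
$$H_l\le8^{-j-1}\big(u+\tfrac23 4^{-j}\big)\le8^{-j}u/4\le H_j .\tag{C.1}$$

The oracle scans the levels $j=1,2,\dots$ in order. Within level $j$, it reads the signs $\chi_{j,i}$ in decreasing order of $|x_i-c_{j-1,i}|$. It stops at the first pair with $\chi_{j,i}(x_i-c_{j-1,i})\le0$, if there is one. For that pair,
$$|x_i-c_{j,i}|=|x_i-c_{j-1,i}|+2\cdot4^{-j}.$$
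So this pair is at least as good as the unread coordinates of level $j$ and, by (C.1), the later levels are not needed. The oracle returns the best atom among level $0$ and the pairs it has read. This is a true maximizer, and it depends only on the signs read.

A sign read for the first time stops the scan with probability at least $1/2$. So each call reveals at most two new signs in expectation. By Markov's inequality, at most $dJ/20$ calls reveal all the signs with probability at most $0.1$. Unread signs remain uniform, so the algorithm can guess all the signs with probability at most $0.55$.

**Success determines the signs.** We have $H_j(c_J,1)\le-32^{-J}/12$ for all $j$, and $\|(c_J,1)\|\le k$. So the minimum-norm point $y^*$ has $\|y^*\|\ge\eta:=32^{-J}/(12k)$, and $\langle y^*,a\rangle\ge\eta^2$ for every atom $a$.

By Fact 2.1 and the choice of $J$, a successful output $y$ satisfies $\|y-y^*\|^2\le32k^2\varepsilon/\alpha<\eta^4/4$. Hence $\langle y,a\rangle>0$ for every atom. Writing $-y=(x,\lambda)$, this says that $H_j(x,\lambda)<0$ for all $j$.

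Level $0$ forces $\lambda>0$, and level $J$ gives $\|x/\lambda-c_J\|_\infty<\frac34 4^{-J}$. Different sign arrays give points $c_J$ at $\ell_\infty$-distance at least $\frac83 4^{-J}$. Thus $y$ determines all the signs, and more than $dJ/20=\Omega(k^2\log(\alpha/\varepsilon))$ calls are needed. □
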